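# A GEODESICALLY CONVEX CRITERION FOR THE INDICES OF VARYING-COEFFICIENT LINEAR MODELS WITH GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive varying-coefficient linear model approximates a regression function by one that becomes linear when some unknown linear combinations of the regressors, the *indices*, are held fixed. The least squares search for these indices is non-convex, and its solution need not be unique. For Gaussian regressors, we show that the indices and their number can be chosen by minimising a geodesically convex function of a bandwidth matrix. The regression function has to satisfy a logarithmic smoothness condition, but need not follow any model. The selected space $S_\lambda$ is unique and satisfies

$$\max\{R(S_\lambda),\ \lambda\dim S_\lambda\}\le\min_S\{R(S)+2\lambda\dim S\},$$

where $R(S)$ is the least squares error with index space $S$ and $\lambda>0$ is a penalty. Hence, whenever the best error with $r$ indices is positive, at most $2r(1+1/\eta)$ selected indices come within a factor $1+\eta$ of it, in any dimension. If the regression function, or a pilot estimate of it, has bounded fourth moment and can be evaluated at chosen points, a descent algorithm attains the inequality for that function up to an additive $\varepsilon$ in polynomially many operations. The constant 2 cannot be lowered by any rotation-equivariant rule, nor by a polynomial-time algorithm unless vertex cover can be approximated within a factor below 2. The inequality holds with constant 1 for ordinary multiple-index models.

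**Keywords:** bandwidth matrix; dimension reduction; geodesic convexity; local linear regression; oracle inequality; varying-coefficient linear models; vertex cover.

## 1 Introduction

Index models keep nonparametric smoothing low-dimensional, but they require a search for the directions in which to smooth. That search is usually local, and its theory usually presumes a correct model, a known number of indices and a good initial value. These presumptions are least secure when the model is meant only as an approximation.

Let $G(x,v)=E(Y\mid X=x,V=v)$, where $X$ is a $d\times1$ regressor and $V$ is a known index, possibly absent. For a subspace $S$ of $\mathbb R^d$ with orthogonal projection $P_S$, consider the functions

$$g(x,v)=g_0(P_Sx,v)+\sum_{j=1}^d g_j(P_Sx,v)\,x_j. \tag{1.1}$$

Write $R(S)$ for the minimum of $E\{G(X,V)-g(X,V)\}^2$ over measurable coefficient functions, and $R_r$ for the infimum of $R(S)$ over $\dim S=r$. Fan, Yao and Cai (2000) posed the minimisation of $R(S)$ without requiring $G$ to have the form (1.1). They proposed a backfitting algorithm for $r=1$ and assumed that the best approximation is unique. For computational reasons, they allowed a second index only when it is known.

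We treat any number of unknown indices when $X$ is Gaussian. The search is carried out over bandwidth matrices for local linear regression. We integrate the approximation error over all smaller multiples of the bandwidth and add a log-determinant penalty. This criterion is convex along the natural geodesics of positive definite matrices, for every $G$ for which it is finite. At its minimum the bandwidth is infinite outside a canonical subspace, which we take as the index space.

For Gaussian regressors, and under a logarithmic smoothness condition on $G$, the method has three features.

(a) Every local minimum is global, and the selected space is unique even when the best $r$ indices are not.

(b) It satisfies an oracle inequality for the least squares error itself, with leading constant one. The constants do not depend on $d$, $r$ or the roughness of $G$.

(c) It pays a factor of two on the number of indices. This factor is best possible among equivariant rules and, subject to the hardness of vertex cover, among polynomial-time algorithms.

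The algorithm evaluates the regression function at points of its own choice. With observational data it is applied to a pilot estimate, whose error then enters the bound. Thus it reduces the search for indices to ordinary regression; it does not make that regression easier.

Earlier work is reviewed in §2. The criterion and the main results are in §3. In §4 we consider other models and some non-Gaussian designs, and §5 works out three examples. Proofs are in the Appendix.

## 2 Overview of the search for indices

### 2.1 Index models and bandwidths

Model (1.1) with one unknown index goes back to Ichimura (1993) and Xia and Li (1999). Direct estimators of index spaces use averaged gradients or Hessians (Li, 1992; Samarov, 1993). Hristache *et al.* (2001) and Xia *et al.* (2002) narrow a kernel iteratively along the estimated indices. Lafferty and Wasserman (2008) select coordinates by shrinking a diagonal bandwidth, and Chen *et al.* (2023) show that optimising the metric of a kernel can produce exactly low rank. Reading the indices off a bandwidth matrix is therefore an established idea. We know of no earlier version that is convex and has a guarantee for arbitrary regression functions.

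### 2.2 Guarantees without a model

Active subspace methods (Constantine *et al.*, 2014; Zahm *et al.*, 2020) minimise a gradient-based upper bound on the error. The resulting space can be worse than the best one by an arbitrarily large factor; see Example 3.

For Gaussian regressors and evaluations at chosen points, Diakonikolas *et al.* (2024) compete with multiple-index models whose links are regular. Their error is additive, and their cost grows exponentially with the reciprocal of that error. De *et al.* (2021) test closeness to such models, and Diakonikolas *et al.* (2025) study random samples. The closest analogue of our inequality concerns subsets of Boolean coordinates. There Blais *et al.* (2019) use submodular minimisation and lose constant factors in both the error and the number of variables. Their argument relies on a fixed coordinate system.

### 2.3 Scaling and vertex covers

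Geodesically convex objectives with a log-determinant term are familiar from the scatter estimator of Tyler (1987); see Wiesel (2012), and Hardt and Moitra (2013) for the connection with subspace recovery. They also underlie operator scaling (Gurvits, 2004; Allen-Zhu *et al.*, 2018). When $G$ is quadratic in $x$, our criterion is an operator scaling problem with an inequality constraint, close to those of Franks *et al.* (2023).

Our counting argument is modelled on the dual analysis of vertex cover by Hochbaum (1982). The reduction in Theorem 4(ii) adapts the correspondence between independent sets and isotropic subspaces in Bei *et al.* (2021). The new ingredient is the integration over bandwidths, which makes these ideas apply to least squares approximation of general functions.

## 3 A convex criterion for the indices

Throughout this section, $X\sim N(0,I_d)$ is independent of $V$, and $\|G\|^2=EG(X,V)^2<\infty$. A change of variables covers the case in which $X$ given $V$ is $N\{m(V),\sigma^2(V)\Sigma\}$, with $m$, $\sigma>0$ and a non-singular $\Sigma$ known.

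### 3.1 The criterion

For a symmetric matrix $0\preceq A\preceq I$, write

$$X=W+A^{1/2}Z,\qquad W\sim N(0,I-A),\quad Z\sim N(0,I),$$

with $W$, $Z$ and $V$ independent. Define

$$\Phi(A)=\min_{a(\cdot),\,b(\cdot)}E\{G(X,V)-a(W,V)-b(W,V)^TX\}^2. \tag{3.1}$$

This is the approximation error of local linear regression with a Gaussian kernel. An eigenvalue $h^2/(1+h^2)$ of $A$ corresponds to bandwidth $h$ along its eigenvector, so the eigenvalue 1 means infinite bandwidth. In particular, $\Phi(I-P_S)=R(S)$.

For $\lambda>0$ we minimise

$$L_\lambda(A)=\Psi(A)-\lambda\log\det A,\qquad \Psi(A)=\int_0^1\Phi(tA)\,\frac{dt}{t}, \tag{3.2}$$

over $\mathcal A=\{A:0\prec A\preceq I\}$. Our smoothness assumption is

$$\Psi(I)<\infty. \tag{C}$$

Let $G_k$ be the component of $G$ of Hermite degree $k$ in $x$. By Lemma A.2, (C) is equivalent to $\sum_{k\ge2}\|G_k\|^2\log k<\infty$, so it allows discontinuous functions. If $\|G\|\le1$ and $E|\nabla_xG|^2\le K$ with $K\ge1$, then Lemma A.1 gives $\Phi(tI)\le\min(1,Kt)$. Hence $\Psi(I)\le1+\log K$.

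The gradient of $\Psi$ is expressed through local versions of the principal Hessian matrix of Li (1992). Put

$$C_A=E\{G(X,V)(ZZ^T-I)\mid W,V\},\qquad M(A)=\int_0^1E(C_{tA}^2)\,\frac{dt}{t}. \tag{3.3}$$

We shall see that $M(A)$ is non-negative definite, with trace $\Phi(A)$.

### 3.2 Convexity and identifiability

For symmetric $Q$, let $A_Q=A^{1/2}e^QA^{1/2}$. Every positive definite matrix has this form, and $s\mapsto A_{sQ}$ is the geodesic from $A$ to $A_Q$. The log-determinant is linear along it.

**Theorem 1.** *Let $X$ be as above, and assume (C).*

*(i) If $A$ and $A_Q$ lie in $\mathcal A$, so does $A_{sQ}$ for $0\le s\le1$, and $\Psi(A_{sQ})$ is convex in $s$. Moreover,*

$$0\le\Psi(A_Q)-\Psi(A)-\operatorname{tr}\{QM(A)\}\le2\|Q\|_{\rm op}^2\|G\|^2. \tag{3.4}$$

*(ii) $L_\lambda$ attains its minimum on $\mathcal A$, and every local minimum is global. A matrix $A\in\mathcal A$ is a minimiser if and only if*

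$$M(A)\preceq\lambda I\qquad\text{and}\qquad\{\lambda I-M(A)\}(I-A)=0. \tag{3.5}$$

*(iii) All minimisers have the same matrix $M(A)$.*

Denote that common matrix by $M_\lambda$. We define the **selected index space** as

$$S_\lambda=\ker(\lambda I-M_\lambda).$$

It is determined by $G$ and $\lambda$, with no identifiability condition. By (3.5), every minimiser has infinite bandwidth on $S_\lambda^\perp$.

### 3.3 Approximation

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(i) For any $A\in\mathcal A$, let $m_1\ge\dots\ge m_d$ be the eigenvalues of $M(A)$. Then, for every $r$,*

$$R_r\ge\Phi(A)-2(m_1+\dots+m_r).$$

*(ii) For every $\lambda>0$,*

$$\max\{R(S_\lambda),\ \lambda\dim S_\lambda\}\le\min_{0\le r\le d}(R_r+2\lambda r). \tag{3.6}$$

Part (i) turns any bandwidth matrix into a lower bound on the error of every choice of $r$ indices. Part (ii) has the following consequences.

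**Corollary 1.** *Assume the conditions of Theorem 1, and let $r\ge1$.*

*(i) If $R_r>0$, $\eta>0$ and $\lambda=\eta R_r/(2r)$, then*

$$R(S_\lambda)\le(1+\eta)R_r,\qquad\dim S_\lambda\le2r(1+1/\eta).$$

*(ii) If $G$ has the form (1.1) with $r$ indices, then $\dim S_\lambda\le2r$ and $R(S_\lambda)\le2r\lambda$ for every $\lambda>0$.*

*(iii) In (ii), suppose that $V$ is absent and that $G$ is not a polynomial of degree at most two. Then $\dim S_\lambda\le2r-1$. If $r=1$, then $S_\lambda$ is a line for all small $\lambda$, and it converges to the index direction as $\lambda\to0$.*

**Remark 1.** The exception in (iii) contains the quadratic functions for which the index is not identified in Theorem 1(ii) of Fan, Yao and Cai (2000). Here they arise as the case of equality in the bound on $\dim S_\lambda$.

### 3.4 Implementation

Scale $G$ so that $EG^4\le1$, and let $J\ge\max\{1,\Psi(I)\}$. Given $0<\varepsilon\le1$, put $\theta=\varepsilon/(12d)$, $s=\theta/4$ and $\ell=2J/\theta$.

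*Step 1:* Set $A=I$.

*Step 2:* Draw $t$ with $-\log t$ uniform on $[0,\ell]$. Then draw $W\sim N(0,I-tA)$, $V$, and standard normal $Z$ and $Z'$, independently. Compute

$$\ell\;G\{W+(tA)^{1/2}Z,V\}\;G\{W+(tA)^{1/2}Z',V\}\;(ZZ^T-I)(Z'Z'^T-I).$$

Let $\widehat M$ be the symmetrised average of $N$ independent copies of this matrix.

*Step 3:* Let $T$ be spanned by the eigenvectors of $A$ with eigenvalues at most $e^{-s}$.

(a) If $\widehat M$ has a unit eigenvector $q$ with eigenvalue above $\lambda+2\theta$, put $Q=-sqq^T$.

(b) Otherwise, if $\operatorname{tr}(P_T\widehat M)<\lambda\dim T-2\theta$, put $Q=sP_T$.

(c) Otherwise, stop and return $T$.

*Step 4:* Replace $A$ by $A_Q$ and return to Step 2.

In counting operations, we treat real arithmetic, elementary functions, spectral decompositions, random draws and evaluations of $G$ as primitives.

**Theorem 3.** *Assume the conditions of Theorem 1, with $EG^4\le1$ and $J$ as above. Suppose that $V$ can be sampled and that $G$ can be evaluated at chosen points. For some $N$ polynomial in $d$, $J$ and $1/\varepsilon$, the following holds with probability at least $0.99$. The algorithm stops after at most $8J/\theta^2$ updates, and*

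$$\max\{R(T),\ \lambda\dim T\}\le\min_r(R_r+2\lambda r)+\varepsilon.$$

The bound on the cost does not depend on the number of indices. It depends on a Lipschitz constant of $G$ only through its logarithm.

**Remark 2.** (i) Let $\widehat G$ be any pilot estimate that satisfies (C), with $\|\widehat G-G\|\le\delta$. Let $\widehat S$ be its selected space, and put $P=P_{\widehat S}$. The least squares fit of (1.1) to $\widehat G$ is

$$\widehat g(x,v)=E\big[\widehat G\{Px+(I-P)Z,v\}\,\{1+Z^T(I-P)x\}\big],$$

which can be evaluated by simulation. Since $R(S)^{1/2}$ is the distance from $G$ to a linear space, (3.6) gives

$$\lambda\dim\widehat S\le b,\qquad\|\widehat g-G\|\le\delta+b^{1/2},\qquad b=\min_r\{(R_r^{1/2}+\delta)^2+2\lambda r\}.$$

(ii) One should not expect a fully polynomial algorithm that uses only a random sample. Learning even one noisy periodic single-index function from Gaussian samples is hard under standard lattice assumptions (Song *et al.*, 2021).

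### 3.5 The factor two

Consider the guarantee

$$\max\{R(T),\ \lambda\dim T\}\le\min_r(c_1R_r+c_2\lambda r)+\varepsilon. \tag{3.7}$$

Call a deterministic rule for choosing $T$ *equivariant* if an orthogonal change of the variable $x$ transforms $T$ accordingly. The rule $S_\lambda$ is equivariant by Theorem 1(iii).

**Theorem 4.** *Let $X\sim N(0,I)$, let $V$ be absent, and fix $c_1\ge1$ and $1\le c_2<2$.*

*(i) No equivariant rule satisfies (3.7) with $\varepsilon=0$ for all quadratic $G$ and all $\lambda>0$.*

*(ii) Suppose that, in the setting of Theorem 3, an algorithm achieves (3.7) with probability at least $2/3$ in time polynomial in $d$, $J$, $1/\lambda$ and $1/\varepsilon$. Then, for every $c>c_2$, minimum vertex cover has a randomised polynomial-time $c$-approximation in the same model of computation.*

Approximating vertex cover within a fixed factor below 2 is NP-hard under the unique games conjecture (Khot and Regev, 2008). A recent preprint (OpenAI, 2026) states this hardness without the conjecture.

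## 4 Other models and designs

### 4.1 Conditionally polynomial models

Fix an integer $p\ge0$, and replace the linear functions of $x$ in (1.1) and (3.1) by polynomials of degree at most $p$. The case $p=2$ admits squares and cross-products. The case $p=0$ is the ordinary multiple-index model $g(P_Sx,v)$. The corresponding matrix $M(A)$ is defined in the Appendix.

**Theorem 5.** *For Gaussian $X$ as in §3, and under (C), Theorems 1 and 2 hold for every $p$, with the constant 2 replaced by $p+1$. Under the further assumptions of Theorem 3, the resulting oracle inequality can be attained up to an additive $\varepsilon$, with probability at least $0.99$. For fixed $p$, the number of operations is polynomial in $d$, $J$ and $1/\varepsilon$.*

In particular, for $p=0$ and $R_r>0$, at most $r(1+1/\eta)$ selected directions predict within a factor $1+\eta$ of the best $r$ directions.

### 4.2 Non-Gaussian regressors

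The known index can be used as a device to cover other designs. We return to $p=1$.

**Proposition 1.** *Let $X=\xi+Z$, where $Z\sim N(0,I)$ is independent of $\xi$, and $\xi$ has density $e^{-U}$ with $\nabla^2U\succeq I/\kappa$. Let $EG(X)^2<\infty$, and let $R^*(S)$ be the error of (1.1) with no known index. Let $R(S)$ be the error when $\xi$ is treated as a known index. Then*

$$R(S)\le R^*(S)\le(1+2\kappa+2\kappa^2)R(S).$$

If $G(\xi+z)$ satisfies (C), we may therefore apply §3 with $V=\xi$. Inequality (3.6) then holds for $R^*$, with the bound on the error multiplied by $1+2\kappa+2\kappa^2$ and the bound on the dimension unchanged. The algorithm requires draws of $\xi$.

**Remark 3.** For an arbitrary design, the results apply to a curvature loss. Suppose that $E\|\nabla^2G(X)\|_F^2<\infty$. Take $V=X$, and apply §3 to the function $z^T\nabla^2G(V)z/\sqrt2$. This gives (3.6) with $R(S)$ replaced by $E\|(I-P_S)\nabla^2G(X)(I-P_S)\|_F^2$. We do not obtain a least squares guarantee for arbitrary designs.

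## 5 Examples

**Example 1.** Let $p=0$ and $G(x,v)=x^Tv$, and let $C=E(VV^T)$ have eigenvalues $c_j$. Then $\Psi(A)=\operatorname{tr}(AC)$ and $M(A)=A^{1/2}CA^{1/2}$. By (3.5), a minimiser shares its eigenvectors with $C$ and has eigenvalues $\min(1,\lambda/c_j)$. Thus $S_\lambda$ is spanned by the principal components with $c_j\ge\lambda$.

**Example 2.** Let $p=1$, $d=2$ and $G(x)=x_1^2+x_2^2$. Every direction is a best single index. Here $\Psi(A)=\operatorname{tr}A^2$ and $M(A)=2A^2$. The method selects no index when $\lambda>2$ and the whole plane when $\lambda\le2$.

**Example 3.** Let $p=1$ and $G(x)=x_1^2+\delta\sum_{j\ge2}\cos(\omega x_j)$, with $d\delta^2$ small. Then $R_1\le d\delta^2$. For large $\omega$, both $E(\nabla G\nabla G^T)$ and $E\{(\nabla^2G)^2\}$ rank the first coordinate last. Even their $d-1$ leading eigenvectors leave an error of at least 2. With $\lambda=d\delta^2$, (3.6) gives at most three indices and an error of at most $3d\delta^2$, for every $\omega$.

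## Appendix: Proofs

We prove Theorems 1–3 for general $p$, which also proves Theorem 5.

Let $h_\alpha$, $\alpha\in\{0,1,\dots\}^d$, be the orthonormal Hermite polynomials, and put $|\alpha|=\sum_i\alpha_i$. For a $d\times d$ matrix $B$ with $BB^T=A\preceq I$, take $W\sim N(0,I-A)$ and expand

$$F=G(W+BZ,V)=\sum_\alpha c_\alpha(W,V)h_\alpha(Z).$$

Put $\mu_B(\alpha)=Ec_\alpha^2$. This measure has total mass $\|G\|^2$. Projecting conditionally on $(W,V)$ gives

$$\Phi(A)=\mu_B\{|\alpha|>p\}. \tag{A.1}$$

Let $F_{p+1}$ be the part of $F$ with $|\alpha|=p+1$, and define

$$m_B=E(\nabla_ZF_{p+1}\nabla_ZF_{p+1}^T),\qquad M_B=\int_0^1m_{\sqrt t\,B}\,\frac{dt}{t},\qquad M(A)=M_{A^{1/2}}.$$

For orthogonal $O$ we have $M_{BO}=O^TM_BO$. When $p=1$ and $B=A^{1/2}$, we have $F_2=\frac12(Z^TC_AZ-\operatorname{tr}C_A)$, so the definition agrees with (3.3).

**Lemma A.1.** *Let $D=\operatorname{diag}(t_1,\dots,t_d)$ with $0\le t_i\le1$. Then $\mu_{BD^{1/2}}$ is obtained from $\mu_B$ by replacing each $\alpha_i$, independently, by a binomial variable with parameters $(\alpha_i,t_i)$.*

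**Proof.** Write $Z=D^{1/2}Z'+(I-D)^{1/2}Z''$, with $Z'$ and $Z''$ independent standard normal vectors. Then $W'=W+B(I-D)^{1/2}Z''$ is $N(0,I-BDB^T)$ and is independent of $Z'$. Also $F=G(W'+BD^{1/2}Z',V)$. The classical addition formula states that

$$h_k(\sqrt t\,z'+\sqrt{1-t}\,z'')=\sum_{j=0}^k\Big\{\binom kj t^j(1-t)^{k-j}\Big\}^{1/2}h_j(z')h_{k-j}(z'').$$

Hence the coefficient of $h_\gamma(Z')$ in $F$ is

$$\sum_{\alpha\ge\gamma}c_\alpha(W,V)\,h_{\alpha-\gamma}(Z'')\prod_i\Big\{\binom{\alpha_i}{\gamma_i}t_i^{\gamma_i}(1-t_i)^{\alpha_i-\gamma_i}\Big\}^{1/2}.$$

The terms are orthogonal, and taking the mean square proves the lemma. □

If $0\preceq A'\preceq A$ and $A\in\mathcal A$, we can write $A=BB^T$ and $A'=BDB^T$ with $D$ as in the lemma. By (A.1),

$$\Phi(A')\le\Phi(A),\qquad\Psi(A')\le\Psi(A). \tag{A.2}$$

**Lemma A.2.** *Put $\psi(k)=\sum_{j=p+1}^k1/j$, with $\psi(k)=0$ for $k\le p$. Then*

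$$\Psi(BB^T)=\sum_\alpha\mu_B(\alpha)\psi(|\alpha|),\qquad(M_B)_{ii}=\sum_{|\alpha|>p}\mu_B(\alpha)\frac{\alpha_i}{|\alpha|}. \tag{A.3}$$

*In particular, $\operatorname{tr}M(A)=\Phi(A)$.*

**Proof.** Write $k=|\alpha|$. Only $k>p$ contributes to either quantity. By Lemma A.1, the weight of $\mu_B(\alpha)$ in $\Psi$ is

$$\int_0^1P\{\mathrm{Bin}(k,t)>p\}\,\frac{dt}{t}=\sum_{j=p+1}^k\binom kj\int_0^1t^{j-1}(1-t)^{k-j}\,dt=\psi(k).$$

Since $\partial_ih_\gamma=\sqrt{\gamma_i}\,h_{\gamma-e_i}$, the same lemma gives

$$(m_{\sqrt t\,B})_{ii}=\sum_{|\gamma|=p+1}\gamma_i\,\mu_{\sqrt t\,B}(\gamma)=\sum_{|\alpha|>p}\mu_B(\alpha)\,\alpha_i\binom{k-1}{p}t^{p+1}(1-t)^{k-1-p}.$$

Integration against $dt/t$ gives the weight $\alpha_i/k$. □

We shall use the following approximation. Let $G^{(n)}$ be the truncation of $G$ at Hermite degree $n$ in $x$. For $G^{(n)}$, the measure $\mu_B$ is supported on $|\alpha|\le n$. Each $\mu_B(\alpha)$ is a polynomial in the entries of $B$, because the moments of $W$ are polynomials in $I-BB^T$.

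As functions of $G$, the quantities $\Phi(A)^{1/2}$ and $\{q^TM(A)q\}^{1/2}$, for a unit vector $q$, are seminorms bounded by $\|G\|$. Likewise $\Psi(A)^{1/2}$ is a seminorm bounded by $\Psi(I)^{1/2}$. Under (C), both bounds tend to zero for $G-G^{(n)}$, by (A.3). Hence $\Phi$, $\Psi$ and $M$ for $G^{(n)}$ converge to those for $G$, uniformly on $0\preceq A\preceq I$. In particular, all three are continuous. So is $R(S)$ on subspaces of each dimension, and thus $R_r$ is attained.

**Proof of Theorem 1(i).** The geodesic stays in $\mathcal A$ because $e^{sQ}\preceq(1-s)I+se^Q$. By the approximation above, we may assume that $G$ is a polynomial in $x$.

Write $Q=O\operatorname{diag}(q_1,\dots,q_d)O^T$ and $B(u)=A^{1/2}O\operatorname{diag}(e^{u_i/2})$ for $u\in\mathbb R^d$. Then $A_{sQ}=B(sq)B(sq)^T$. Each $\mu_{B(u)}(\alpha)$ is given by a formula that is smooth in $u$. At any $u$ with $B(u)B(u)^T\preceq I$, its partial derivatives can therefore be computed from the left, using Lemma A.1. For any function $f$ this gives

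$$\frac{d}{ds}\sum_\alpha\mu_{B(sq)}(\alpha)f(\alpha)=\sum_\alpha\mu_{B(sq)}(\alpha)\,\mathcal Df(\alpha),$$

where

$$\mathcal Df(\alpha)=\sum_iq_i\alpha_i\{f(\alpha)-f(\alpha-e_i)\}.$$

Take $f(\alpha)=\psi(|\alpha|)$, and write $k=|\alpha|$ and $\bar q=\sum_iq_i\alpha_i/k$. Then $\mathcal Df=\bar q$ for $k>p$, and $\mathcal Df=0$ otherwise. By (A.3), the derivative of $\Psi(A_{sQ})$ at $s=0$ is $\operatorname{tr}\{QM(A)\}$.

For $k\ge2$, replacing $\alpha$ by $\alpha-e_i$ decreases $\bar q$ by $(q_i-\bar q)/(k-1)$. Therefore

$$\mathcal D^2f(\alpha)=\begin{cases}0,&k\le p,\\ k\bar q^{\,2},&k=p+1,\\ \dfrac1{k-1}\displaystyle\sum_i\alpha_i(q_i-\bar q)^2,&k>p+1.\end{cases}$$

In each case $0\le\mathcal D^2f\le2(p+1)\max_iq_i^2$. Convexity follows, and Taylor's formula gives (3.4) with the constant $p+1$. □

**Proof of Theorem 1(ii) and (iii).** The function $L_\lambda$ is continuous and is at least $-\lambda\log\det A$. Its sublevel sets in $\mathcal A$ are thus compact, and a minimiser exists.

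Let $A$ be a local minimiser, and put $\Lambda=\lambda I-M(A)$. By part (i),

$$L_\lambda(A_Q)-L_\lambda(A)=-\operatorname{tr}(Q\Lambda)+O(\|Q\|_{\rm op}^2). \tag{A.4}$$

The choice $Q=-sqq^T$ is feasible for all $s>0$, so $\Lambda\succeq0$. Let $P$ project onto the range of $I-A$. The choice $Q=sP$ is feasible for small $s>0$, so $\operatorname{tr}(P\Lambda)\le0$. Hence $\Lambda P=0$, and (3.5) holds.

Conversely, assume (3.5). Then $A^{-1/2}\Lambda A^{-1/2}=\Lambda$. For any $A'=A_Q\in\mathcal A$, part (i) and the inequality $Q\preceq e^Q-I$ give

$$L_\lambda(A')-L_\lambda(A)\ge-\operatorname{tr}(Q\Lambda)\ge\operatorname{tr}\{\Lambda(I-A')\}\ge0. \tag{A.5}$$

Thus $A$ is a global minimiser, which proves (ii).

Now let $A'$ be another minimiser, with $\Lambda'=\lambda I-M(A')$. By (A.5), $\operatorname{tr}\{\Lambda(I-A')\}=0$, and hence $A'\Lambda=\Lambda$. Apply (A.5) with $A'$ replaced by $A'^{1/2}e^{-sqq^T}A'^{1/2}$. Its left side is $sq^T\Lambda'q+O(s^2)$, by (A.4). Its last trace is $sq^T\Lambda q+O(s^2)$. So $\Lambda'\succeq\Lambda$, and symmetry gives $\Lambda'=\Lambda$. □

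**Lemma A.3.** *Let $A\in\mathcal A$, let $S$ be a subspace, and let $P$ project onto $A^{1/2}S$. Then*

$$\Phi(A)\le R(S)+(p+1)\operatorname{tr}\{PM(A)\}.$$

**Proof.** Put $r=\dim S$. Choose $B=A^{1/2}O$, with $O$ orthogonal, so that $B^TS$ is spanned by $e_1,\dots,e_r$. Then $P_S(W+BZ)$ depends on $Z$ only through $Z_1,\dots,Z_r$.

Let $g$ be the best approximation with index space $S$. The function $g(W+BZ,V)$ is a polynomial of degree at most $p$ in $Z_{r+1},\dots,Z_d$. Bessel's inequality, applied to $G-g$, therefore gives

$$\mu_B\{\alpha_{r+1}+\dots+\alpha_d>p\}\le R(S).$$

Every other $\alpha$ with $k=|\alpha|>p$ satisfies

$$\frac{\alpha_1+\dots+\alpha_r}{k}\ge\frac{k-p}{k}\ge\frac1{p+1}. \tag{A.6}$$

By (A.3), the total mass of these $\alpha$ is at most $(p+1)\sum_{i\le r}(M_B)_{ii}=(p+1)\operatorname{tr}\{PM(A)\}$. The lemma follows from (A.1). □

**Proof of Theorem 2.** Part (i) follows from Lemma A.3, since $P$ has rank $r$.

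For (ii), let $A$ be a minimiser. As $M(A)\preceq\lambda I$, part (i) gives $\Phi(A)\le R_r+(p+1)\lambda r$ for every $r$. On the other hand,

$$\Phi(A)=\operatorname{tr}M_\lambda\ge\lambda\dim S_\lambda.$$

Finally, (3.5) shows that $A$ is the identity on $S_\lambda^\perp$. Thus $A\succeq I-P_{S_\lambda}$, and (A.2) gives $\Phi(A)\ge R(S_\lambda)$. □

**Proof of Corollary 1.** Parts (i) and (ii) are substitutions in (3.6).

For (iii), suppose that $\dim S_\lambda=2r$. Then equality holds in Lemma A.3 for a minimiser $A$ and the true index space. When $p=1$, the second inequality in (A.6) is strict for $k\ge3$, so $\mu_B\{|\alpha|\ge3\}=0$. Since $B$ is invertible, $G$ is almost everywhere a polynomial of degree at most two. This is a contradiction.

Let $r=1$. For $2\lambda<R_0$, the space $S_\lambda$ is non-zero and hence a line. By continuity of $R$, every limit of these lines as $\lambda\to0$ is an exact index direction. If there were two such directions, $G$ would be affine along two distinct hyperplanes. Choose a basis of $\mathbb R^d$ from their union. Among any three basis vectors, repetitions allowed, two lie in the same hyperplane. All third distributional derivatives of $G$ would then vanish, contrary to assumption. □

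**Proof of Theorem 3.** For general $p$, take $\theta=\varepsilon/\{6(p+1)d\}$, $s=\theta/\{2(p+1)\}$ and $\ell=2J/\theta$. Let $F$ and $F'$ be the two evaluations of $G$ in Step 2, and use the matrix

$$\ell FF'\sum_{|\alpha|=|\gamma|=p+1}h_\alpha(Z)h_\gamma(Z')\,E(\nabla h_\alpha\nabla h_\gamma^T).$$

For $p=1$ this is the matrix in Step 2. The evaluations are conditionally independent given $(t,W,V)$. The mean of the matrix is therefore the integral defining $M(A)$, restricted to $t\ge e^{-\ell}$.

The omitted part is $M(e^{-\ell}A)\succeq0$. By (A.2), its trace satisfies

$$\Phi(e^{-\ell}A)\le\Phi(e^{-\ell}I)\le\Psi(I)/\ell\le\theta/2.$$

Conditional independence and the Cauchy–Schwarz inequality also give

$$E\{FF'h_\alpha(Z)h_\gamma(Z')\}^2\le EG^4\max_{|\alpha|=p+1}Eh_\alpha^4.$$

The right side is bounded in terms of $p$ alone. By Chebyshev's inequality and a union bound, a polynomial $N$ ensures the following with probability at least $0.99$: in each of the first $4(p+1)J/\theta^2+1$ rounds, $\widehat M-M(A)$ has trace norm at most $\theta$. We work on this event.

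Both updates keep $A$ in $\mathcal A$. Both satisfy $\|Q\|_{\rm op}=s$ and $\operatorname{tr}[Q\{M(A)-\lambda I\}]\le-s\theta$. By Theorem 1(i), each lowers $L_\lambda$ by at least

$$s\theta-(p+1)s^2=\frac{\theta^2}{4(p+1)}.$$

Since $L_\lambda\ge0$ and $L_\lambda(I)\le J$, there are at most $4(p+1)J/\theta^2$ updates.

At termination, $M(A)\preceq(\lambda+3\theta)I$. Lemma A.3 gives

$$\Phi(A)\le\min_r\{R_r+(p+1)\lambda r\}+3(p+1)d\theta.$$

The stopping rule also gives $\lambda\dim T\le\Phi(A)+3\theta$. Finally, $A\succeq e^{-s}(I-P_T)$. In Lemma A.1 with all $t_i=e^{-s}$, any $p+1$ specified units survive with probability $e^{-(p+1)s}$. Hence

$$\Phi(A)\ge e^{-(p+1)s}R(T)\ge R(T)-\theta.$$

These three bounds prove the theorem. □

**Proof of Theorem 4(i).** Let $d=2r$, and write $x=(x_+,x_-)$ with blocks of length $r$. Take

$$G(x)=|x_+|^2-|x_-|^2=(x_+-x_-)^T(x_++x_-),$$

so that $R_r=0$. This function is invariant under separate orthogonal transformations of the two blocks. An equivariant rule must therefore return $\{0\}$, one of the blocks, or $\mathbb R^d$. In the first three cases $R(T)\ge2r$, and in the last $\dim T=2r$. With $\lambda=1$, each contradicts (3.7). □

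**Proof of Theorem 4(ii).** Take a graph with vertices $1,\dots,m$ and edges $\{i_a,j_a\}$, $a=1,\dots,k$. Let $\tau$ be the size of its smallest vertex cover. With $F_0$ the standard normal distribution function, the functions $\phi_a(x_0)=\sqrt2\cos\{\pi aF_0(x_0)\}$ are orthonormal. In dimension $d=m+1$, put

$$G(x)=\frac1{3k}\sum_{a=1}^k\phi_a(x_0)\,x_{i_a}x_{j_a}.$$

Then $EG^4\le1$, and we may take $J=O(\log d)$. Holding $x_0$ and the coordinates of a vertex cover fixed makes $G$ affine, so $R_{\tau+1}=0$.

Put $b=(3kd)^{-2}$, and run the supposed algorithm with $\lambda=\varepsilon=b/(2d+2)$. With probability at least $2/3$, it returns $T$ with $R(T)<b$ and $\dim T\le c_2\tau+3$.

Let $T'$ be spanned by $T$ and $e_0$, and put $P=I-P_{T'}$. The residual of $G$ from the model with index space $T'$ is

$$\frac1{3k}\sum_a\phi_a(x_0)\{(Px)_{i_a}(Px)_{j_a}-P_{i_aj_a}\}.$$

By orthonormality and the independence of $X_0$ and $PX$,

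$$b>R(T')=\frac1{9k^2}\sum_a\big(P_{i_ai_a}P_{j_aj_a}+P_{i_aj_a}^2\big).$$

Thus $C=\{i\ge1:P_{ii}<1/d\}$ meets every edge. Moreover,

$$|C|(1-1/d)\le\sum_{i\ge1}(1-P_{ii})=\dim T'-1\le\dim T.$$

Since $|C|<d$, it follows that $|C|\le\dim T\le c_2\tau+3$. This is at most $c\tau$ when $\tau\ge3/(c-c_2)$. Smaller covers can be found by enumeration in polynomial time. □

**Proof of Proposition 1.** The first inequality holds because allowing the coefficients to depend on $\xi$ enlarges the model.

For the second, condition on $P_SX=z$. The conditional density of $\xi$ is proportional to $\exp\{-U(\xi)-|z-P_S\xi|^2/2\}$. By the inequality of Brascamp and Lieb (1976), it satisfies $\operatorname{var}f\le\kappa E|\nabla f|^2$.

Put $y=(I-P_S)\xi$ and $Z_\perp=(I-P_S)Z$, and let $u(y)=EG(z+y+Z_\perp)$, the expectation being over $Z_\perp$. Expansion in Hermite polynomials of $Z_\perp$ gives

$$G(X)=u(y)+\nabla u(y)^TZ_\perp+\rho,$$

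where $\rho$ collects the terms of degree at least two. Its mean square is $R(S)$. Its part of degree two has mean square $\frac12E\|\nabla^2u\|_F^2$, so $E\|\nabla^2u\|_F^2\le2R(S)$.

Let $b(z)=E(\nabla u\mid z)$ and $a(z)=E(u-b^Ty\mid z)$. Two applications of the variance inequality, followed by averaging over $z$, give

$$E|\nabla u-b|^2\le2\kappa R(S),\qquad E(u-a-b^Ty)^2\le2\kappa^2R(S).$$

The error of the fit $a+b^T(y+Z_\perp)$ is the sum of the orthogonal terms $u-a-b^Ty$, $(\nabla u-b)^TZ_\perp$ and $\rho$. Adding their mean squares completes the proof. □

## References

Allen-Zhu, Z., Garg, A., Li, Y., Oliveira, R. and Wigderson, A. (2018) Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. *Proc. ACM Symp. Theory of Computing*.

Bei, X., Chen, S., Guan, J., Qiao, Y. and Sun, X. (2021) From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.*, **50**.

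Blais, E., Canonne, C.L., Eden, T., Levi, A. and Ron, D. (2019) Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Trans. Comput. Theory*, **11**.

Brascamp, H.J. and Lieb, E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, **22**, 366–389.

Chen, Y., Li, Y., Liu, K. and Ruan, F. (2023) Kernel learning in ridge regression "automatically" yields exact low rank solution. *Preprint*.

Constantine, P.G., Dow, E. and Wang, Q. (2014) Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, **36**, A1500–A1524.

De, A., Mossel, E. and Neeman, J. (2021) Robust testing of low dimensional functions. *Proc. ACM Symp. Theory of Computing*.

Diakonikolas, I., Iakovidis, G., Kane, D.M. and Ren, L. (2025) Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

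Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C. and Zarifis, N. (2024) Agnostically learning multi-index models with queries. arXiv:2312.16616.

Fan, J., Yao, Q. and Cai, Z. (2000) Adaptive varying-coefficient linear models. *Discussion Paper* EM/00/388, STICERD, London School of Economics.

Franks, C., Soma, T. and Goemans, M.X. (2023) Shrunk subspaces via operator Sinkhorn iteration. *Proc. ACM–SIAM Symp. Discrete Algorithms*.

Gurvits, L. (2004) Classical complexity and quantum entanglement. *J. Comput. System Sci.*, **69**, 448–484.

Hardt, M. and Moitra, A. (2013) Algorithms and hardness for robust subspace recovery. *Proc. Conf. Learning Theory*.

Hochbaum, D.S. (1982) Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, **11**, 555–556.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001) Structure adaptive approach for dimension reduction. *Ann. Statist.*, **29**, 1537–1566.

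Ichimura, H. (1993) Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*, **58**, 71–120.

Khot, S. and Regev, O. (2008) Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. System Sci.*, **74**, 335–349.

Lafferty, J. and Wasserman, L. (2008) Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.*, **36**, 28–63.

Li, K.-C. (1992) On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.*, **87**, 1025–1039.

OpenAI (2026) The factor-two hardness threshold for vertex cover. *Preprint*, github.com/openai/math.

Samarov, A.M. (1993) Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.*, **88**, 836–847.

Song, M.J., Zadik, I. and Bruna, J. (2021) On the cryptographic hardness of learning single periodic neurons. *Adv. Neural Inf. Process. Syst.*, **34**.

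Tyler, D.E. (1987) A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, **15**, 234–251.

Wiesel, A. (2012) Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.*, **60**, 6182–6189.

Xia, Y. and Li, W.K. (1999) On single-index coefficient regression models. *J. Amer. Statist. Assoc.*, **94**, 1275–1285.

Xia, Y., Tong, H., Li, W.K. and Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space. *J. R. Statist. Soc. B*, **64**, 363–410.

Zahm, O., Constantine, P.G., Prieur, C. and Marzouk, Y.M. (2020) Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.*, **42**, A534–A558.
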